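\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\SPS}{\texttt{SPS}}
\newcommand{\SPSmax}{\texttt{SPS}$_{\max}$}
\newcommand{\SPSdam}{\texttt{SPS}$_{dam}$}
\newcommand{\SGD}{\texttt{SGD}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{Anything Goes for SGD with Adaptive Polyak Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGD with Polyak stepsizes (SPS) and its slack variants are linearized Passive-Aggressive methods. They are meant to solve the interpolation equations of nonlinear models, and to minimize the largest loss when these equations have no solution. We show that in general they do neither, and that their expected update minimizes no objective at all. Without interpolation, any smooth flow can be an attractor of these methods on strongly convex losses. With interpolation, periodic and chaotic attractors trap them on over-parametrized models that SGD solves at a linear rate from every starting point. The cause is the use of the gradient norm: under mild regularity, a step size computed from the sampled loss and gradient norm either ignores the gradient norm or fails in both of these ways. For Polyak steps we find the sharp thresholds. On nonlinear models the threshold is a condition number of $3+2\sqrt2$ for the tangent kernel. On convex $L$--smooth losses it is a slack parameter of $1/L$. Arbitrary dynamics already appear in linear regression with minibatches of size two.
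\end{abstract}

\section{Introduction}

The \SPS{} method~\cite{ALIG,SPS} replaces the tuned learning rate of \SGD{} by the ratio of the sampled loss to its squared gradient norm. Gower, Blondel, Gazagnadou and Pedregosa~\cite{Slack} observed that this is a Passive-Aggressive (\texttt{PA}) step~\cite{PA} on a linearized loss, and that the usual safeguards of \SPS{} come from a slack variable. From this they derived two further methods, \texttt{SPSL1} and \texttt{SPSL2}, in which the slack is carried across iterations.

All of these methods are well understood when the losses are convex and share a zero. The \texttt{PA} viewpoint suggests that each of the two assumptions can be dropped. For a nonlinear model with enough parameters, the methods should solve the interpolation equations $\ell_i(w)=0$. Without interpolation they should minimize $\max_i\ell_i(w)$, as proposed in~\cite{Slack}, or at least some reweighted objective.

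We show that both expectations are false, and we determine when they fail. Our contributions are the following.

\paragraph{A Classification of Step Size Rules.} We consider step sizes that are functions of the sampled loss and gradient norm. A rule that ignores the gradient norm is \SGD{} on fixed losses. Every other rule, subject to mild regularity, can have any prescribed flow as an attractor on strongly convex losses (Theorem~\ref{theo:main}). The same holds for \texttt{SPSL1} and \texttt{SPSL2}, for every value of their parameter.

\paragraph{Failure under Interpolation.} The same rules can be trapped on over-parametrized models whose tangent kernel is well conditioned everywhere. On these models \SGD{} converges linearly and the exact \texttt{PA} method finishes in one pass. For Polyak steps such traps exist when the condition number exceeds $3+2\sqrt2$, and this constant is sharp (Theorem~\ref{theo:nonlinear}).

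\paragraph{A Sharp Threshold for the Slack Parameter.} On convex $L$--smooth losses, \SPSmax{} with parameter $\lambda\le1/L$ and decreasing relaxation converges without interpolation. For $\lambda>1/L$ it can follow any flow. With strong convexity we find the exact threshold in every dimension (Theorem~\ref{theo:threshold}).

\paragraph{Linear Regression and Full Steps.} Arbitrary dynamics appear in least squares with uniformly sampled minibatches of size two (Theorem~\ref{theo:regression}). They also appear when the Polyak step is not relaxed (Theorem~\ref{theo:full}).

\section{Related work}

\paragraph{Setup and Notation.} We have non-negative losses $\ell_1,\dots,\ell_n$ on $\R^d$. \emph{Smooth} means $C^\infty$, while \emph{$L$--smooth} means that the gradient is $L$--Lipschitz. A \emph{model} is a smooth map $r:\R^d\to\R^n$ of residuals, with losses $\ell_i=r_i^2/2$. Its \emph{tangent kernel} is $K(w)=Dr(w)Dr(w)^\top$. The model has \emph{condition number at most $\kappa$} if for some $m>0$ we have $mI\preceq K(w)\preceq\kappa mI$ for all $w$. We write $\ones$ for the vector of ones.

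\paragraph{Polyak steps without interpolation.} For convex losses, the guarantees in~\cite{SPS,Slack} hold up to a constant error. Orvieto et al.~\cite{Orvieto} showed that \SPS{} is biased, in that its expected update can vanish at the wrong point. Orabona and D'Orazio~\cite{Orabona} showed that the full Polyak step can cycle on a single loss whose minimum is underestimated. These are the closest results to ours. Neither rules out that the expected update descends some other objective. In our examples every loss has minimum zero, and shortening the steps does not help. Methods that accumulate past information, such as \texttt{DecSPS}~\cite{Orvieto} and \texttt{AdaSPS}~\cite{AdaSPS}, are outside our classification.

\paragraph{Subgradient projections.} Averaging exact projections onto convex sets minimizes the mean squared distance to the sets, even if they do not intersect~\cite{Combettes}. Butnariu et al.~\cite{Butnariu} noted that no such theory was available for averaged subgradient projections with vanishing relaxation. This is the deterministic form of \SPS{}, and our examples show that it need not converge. Bauschke et al.~\cite{Bauschke} characterized nonexpansive subgradient projectors on the real line. Theorem~\ref{theo:threshold}(c) is a counterpart for the capped step in any dimension.

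\paragraph{Other adaptive methods.} Clipped gradients need not form a gradient field~\cite{Song}. More generally, non-affine aggregation of gradients can move the iterates away from an equilibrium of a convex problem~\cite{Boudou}. Per-example clipping is one of the rules covered by Theorem~\ref{theo:main}.

\paragraph{Over-parametrized models.} A well conditioned tangent kernel implies the Polyak--\L ojasiewicz inequality, and is a standard explanation for the convergence of \SGD{} on wide networks~\cite{Liu}. Guarantees for \SPS{} on nonconvex losses rely on further conditions, such as quasar-convexity~\cite{Struct} or a small enough cap on the step size~\cite{SPS}. We show that some further condition is necessary.

\paragraph{Universality.} Our statements are modelled on the theorems of Debreu~\cite{Debreu} on excess demand and of Smale~\cite{Smale} on competing species. We use the Nash embedding theorem to realize a flow, as Tao~\cite{Tao} did for potential wells. The fast loop in Appendix~\ref{app:nonlinear} is the basic device of convex integration~\cite{Gromov}. The constant $3+2\sqrt2$ is classical for symmetrized products of positive definite matrices~\cite{Strang}.

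\section{Dynamical perspective of SPS}

\subsection{Step size rules with slack}

A \emph{rule} is a pair of functions $\eta$ and $\zeta$ of a loss value $\ell$, a squared gradient norm $q$ and a slack $s$. The update on example $i$ is
\[
F_i(w,s)=\big(-\eta\,\nabla\ell_i(w),\;\zeta\big),\qquad\text{with $\eta,\zeta$ evaluated at }\big(\ell_i(w),\norm{\nabla\ell_i(w)}^2,s\big).
\]
The step in $w$ is zero where the gradient is zero. Given relaxation parameters $\gamma_t\in(0,1]$, the method is
\begin{equation}\label{eq:method}
(w^{t+1},s^{t+1})=(w^t,s^t)+\gamma_tF_{i_t}(w^t,s^t).
\end{equation}
The expected update is $F=\frac1n\sum_iF_i$, and we call $(\dot w,\dot s)=F(w,s)$ the \emph{mean dynamics}. A rule has \emph{no slack} if $\eta$ does not depend on $s$ and $\zeta=-s$, in which case $s$ can be dropped. The methods of~\cite{Slack} are the following, where $\lambda>0$ is the slack parameter, $\hat\lambda=1/(1+\lambda)$ and $\hat\eta=(\ell-s+\lambda)_+/(1+q)$.
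\begin{center}
\begin{tabular}{lll}
\toprule
method & $\eta$ & $\zeta$\\
\midrule
\SPS & $\ell/q$ & $-s$\\
\SPSmax & $\min\{\ell/q,\lambda\}$ & $-s$\\
\SPSdam{} (\texttt{ALI-G} without its cap) & $\ell/(q+\lambda^{-1})$ & $-s$\\
\texttt{SPSL1} & $\min\{\hat\eta,\ell/q\}$ & $(s-\lambda+\hat\eta)_+-s$\\
\texttt{SPSL2} & $(\ell-\hat\lambda s)_+/(q+\hat\lambda)$ & $\hat\lambda\eta-(1-\hat\lambda)s$\\
\bottomrule
\end{tabular}
\end{center}

\begin{definition}
A point $(\ell,q,s)$ with $\ell,q>0$ is \emph{regular} if, in a neighborhood of it, $\eta$ is smooth and positive, $\partial_q\eta\ne0$, $\partial_s\zeta<0$, and $\zeta=\alpha\eta-\psi(s)$ for a constant $\alpha$ and a smooth function $\psi$. A rule is \emph{adaptive} if $\zeta$ vanishes at some regular point.
\end{definition}

A rule with no slack is thus adaptive as soon as $\eta$ is smooth and positive near one point where $\partial_q\eta\neq0$. This covers the first three methods, \texttt{ALI-G}, and clipped or normalized \SGD{}. If $\ell/q<\lambda-s$, then $\hat\eta$ lies strictly between these two numbers, and so
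\begin{equation}\label{eq:same}
\text{\texttt{SPSL1} coincides with \SPS{} wherever }\ell/q<\lambda-s .
\end{equation}
For \texttt{SPSL2}, take any $q,s>0$ and $\ell=\hat\lambda s+\lambda s(q+\hat\lambda)$. Hence all five methods are adaptive for every $\lambda$.

\subsection{Attractors}

A \emph{flow} is a smooth vector field $X$ on a compact manifold $\cM$ without boundary. It has a \emph{clock} if there is a smooth $\theta:\cM\to\R/\Z$ with $d\theta(X)=1$. The rotation of a circle has a clock. So does its product with any flow, and so does the suspension of any diffeomorphism.

\begin{definition}\label{def:attractor}
A flow is an \emph{attractor} of the mean dynamics if $\cM$ can be smoothly embedded in some $\R^d\times\{s_0\}$ so that the following hold. Each $F_i$ is smooth near $\cM$. At each point of $\cM$, the vector $F$ is a positive multiple of $X$. Near $\cM$ there is a smooth $\Psi\ge0$ that vanishes exactly on $\cM$ and satisfies $\ip{\nabla\Psi,F}\le-c\Psi$ for some $c>0$.
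\end{definition}

An attractor also traps the stochastic iterates.

\begin{lemma}\label{lem:trap}
For every neighborhood $U$ of an attractor $\cM$ there are a neighborhood $U'$ and a constant $C$ such that the iterates~\eqref{eq:method} started in $U'$ satisfy the following.
\begin{enumerate}
\item[(a)] If $\gamma_t=\gamma\le1/C$ and each epoch visits every example once, in any order, then they never leave $U$.
\item[(b)] If the $i_t$ are independent and uniform and $\sum_t\gamma_t=\infty$, then with probability at least $1-C\sum_t\gamma_t^2$ they never leave $U$ and their distance to $\cM$ tends to zero. If $X$ has no zero, then on this event they almost surely do not converge.
\end{enumerate}
\end{lemma}

Proofs that do not follow their statements are given in the appendix.

\subsection{Which rules have an objective}

\begin{theorem}\label{theo:main}
The following hold for every adaptive rule.
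\begin{enumerate}
\item[(a)] Every flow with a clock is an attractor for some model with four examples and finite condition number. This model interpolates the data, yet all four losses are positive on the attractor.
\item[(b)] Every flow is an attractor for some smooth, strongly convex losses with Lipschitz gradients and $\min\ell_i=0$.
\end{enumerate}
Conversely, let $\eta:(0,\infty)^2\to(0,\infty)$ be a rule with no slack that is locally Lipschitz, and smooth outside a closed null set. If it is not adaptive, then $\eta(\ell,q)=\Phi'(\ell)$ for an increasing function $\Phi$. The method is then \SGD{} on $\frac1n\sum_i\Phi(\ell_i(w))$ wherever the losses are positive.
\end{theorem}
\begin{proof}
Parts (a) and (b) are proved in Appendices~\ref{app:maina} and~\ref{app:exact}. For the converse, $\partial_q\eta=0$ almost everywhere. Since $\eta$ is locally Lipschitz, it is constant in $q$ for almost every $\ell$, and hence for every $\ell$ by continuity. Let $\Phi$ be its primitive in $\ell$.
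\end{proof}

No function decreases strictly along a periodic orbit. An adaptive rule therefore has no objective that decreases along all of its non-constant trajectories, even if the objective may depend on the data in an arbitrary way. In particular, the slack \emph{problems} of~\cite{Slack} are equivalent to minimizing the max loss, but the slack \emph{methods} minimize neither the max loss nor any substitute for it.

\section{Nonlinear Models with Interpolation}

Along the mean dynamics, the residuals of a model obey
\begin{equation}\label{eq:residual}
\dot r=-\tfrac1nK(w)\,\mathrm{diag}(\eta_1,\dots,\eta_n)\,r,
\end{equation}
where $\eta_i$ is the step size on example $i$. For \SGD{} the $\eta_i$ are equal, and $\norm r$ decays exponentially whatever the condition number. For \SPS{} we have $\eta_i=1/(2K_{ii})$. Each of the two matrices in~\eqref{eq:residual} can then turn $r$ by an acute angle, and together they can turn it by more than a right angle. The next theorem shows that this angle decides global convergence.

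\begin{theorem}\label{theo:nonlinear}
Fix any $\lambda>0$.
\begin{enumerate}
\item[(a)] Let $\kappa<3+2\sqrt2$. On every model with condition number at most $\kappa$, every trajectory of the mean dynamics of \SPS{}, \SPSmax{} and \SPSdam{} satisfies $r\to0$. For the first two methods the convergence is exponential.
\item[(b)] Let $\kappa>3+2\sqrt2$. For each of \SPS{}, \SPSmax{}, \SPSdam{}, \texttt{SPSL1} and \texttt{SPSL2}, every flow with a clock is an attractor for some model with condition number at most $\kappa$. All losses are positive on the attractor. On the same model, and from every starting point, \SGD{} with a small constant step size converges linearly in expectation, and exact projections onto the sets $\{\ell_i=0\}$ interpolate the data in one pass.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Let $f(u)=u\,\eta(u^2/2,mu^2)$, with $f(0)=0$. Let $W(r)=\sum_i\int_0^{r_i}f$ and $a=(f(r_1),\dots,f(r_n))$. The function $W$ is coercive, and both $W$ and $a$ vanish only at $r=0$. For the three rules, $\eta$ is non-increasing in $q$ and $q\eta$ is non-decreasing in $q$. Since $K_{ii}\in[m,\kappa m]$, we get $\eta_ir_i=(Da)_i$ for a diagonal matrix $D$ with entries in $[1/\kappa,1]$.

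By Lemma~\ref{lem:angle}, each of $Ka$ and $Da$ makes an angle at most $\varphi$ with $a$, where $\cos\varphi=2\sqrt\kappa/(1+\kappa)$. The assumption on $\kappa$ says that $\varphi<\pi/4$. Thus~\eqref{eq:residual} gives
\[
\dot W=-\frac1n\ip{Ka,Da}\le-\frac{m\cos2\varphi}{n\kappa}\norm a^2 .
\]
Hence $r$ and $\dot w$ stay bounded, the trajectory exists for all time, and $W\to0$. For \SPS{} and \SPSmax{} the function $f$ is linear, so $\norm a^2$ is a constant multiple of $W$.
\end{proof}

For part (b), one kernel with an obtuse angle is not enough, since a frozen kernel gives convergence. We let the kernel alternate quickly among permutations of such a matrix, so that the residuals run around a small closed loop. We then build a model that has these kernels along $\cM$.

\section{Convex Losses without Interpolation}

\subsection{Exact reproduction of a vector field}

Let $V$ be a smooth vector field on $\R^k$ and write $w=(x,z)$ with $x\in\R^k$. We say that the losses \emph{reproduce} $V$ if there are $\delta,c,c'>0$ and $s_0$ such that
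\[
F(x,0,s_0)=\big(cV(x/\delta),0,0\big)\qquad\text{for }\norm x\le\delta,
\]
and near this disc each $F_i$ is smooth and $y=(z,s-s_0)$ satisfies $\ip{y,\dot y}\le-c'\norm y^2$.

\begin{theorem}\label{theo:exact}
For every adaptive rule, every smooth vector field on $\R^k$ is reproduced by $4k$ smooth, strongly convex losses on $\R^{k+1}$ with Lipschitz gradients and $\min\ell_i=0$.
\end{theorem}

The losses come in pairs with opposite slopes in $z$. These slopes cancel in the expected update, but they still enter the gradient norms. They therefore let us set the step size of each pair at each $x$.

\subsection{A sharp threshold for \SPSmax}

For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ be the set of $C^2$ losses with $\mu I\preceq\nabla^2\ell\preceq LI$ and $\min\ell=0$. Such losses satisfy $1/(2L)\le\ell/\norm{\nabla\ell}^2\le1/(2\mu)$, so the step size of \SPSmax{} is at most
\[
\bar\lambda=\min\{\lambda,\,1/(2\mu)\}.
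\]

\begin{theorem}\label{theo:threshold}
Consider \SPSmax{} on losses in $\mathcal F_{\mu,L}$, and let $k\ge1$.
\begin{enumerate}
\item[(a)] If $\bar\lambda\,(L-(k-1)\mu)>1$, then every smooth vector field on $\R^k$ is reproduced by $4k$ such losses.
\item[(b)] Otherwise, for any $n$ and $d$, we have $\operatorname{tr}(\Pi\,DF(w))\le0$ for almost every $w$ and every orthogonal projector $\Pi$ of rank $k$. In particular, the field $V(x)=x$ on $\R^k$ cannot be reproduced.
\item[(c)] If $\bar\lambda L\le1$, then each map $w\mapsto w+F_i(w)$ is nonexpansive. Suppose in addition that $\sum_i\ell_i$ is coercive, the $i_t$ are independent and uniform, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Then $w^t$ converges almost surely to a zero of $F$.
\end{enumerate}
\end{theorem}

For $\mu=0$ there are thus three regimes. For $\lambda\le1/(2L)$ the method is \SGD{}. For $1/(2L)<\lambda\le1/L$ it adapts its step size and still converges, possibly to a biased point. For $\lambda>1/L$ it can follow any vector field in any dimension. Choosing a safe $\lambda$ therefore requires a bound on $L$, which is the information that Polyak steps were meant to do without. When $\lambda\ge1/(2\mu)$ the method is plain \SPS{}, and the condition in (a) reads $L/\mu>k+1$.

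\subsection{Linear regression}

On least squares with one example per step, \SPS{} is a relaxed Kaczmarz method. Its mean dynamics is the gradient flow of a convex quadratic. With two examples per step no such structure remains.

\begin{theorem}\label{theo:regression}
Let $d\ge2$, let $V$ be a continuous vector field on the closed unit ball of $\R^d$, and let $\varepsilon,\lambda>0$. There are a linear least squares problem and $c>0$ such that the expected update of \SPS{}, and of \SPSmax{}, on a uniformly sampled pair of examples satisfies $\norm{cF(w)-V(w)}\le\varepsilon$ for all $\norm w\le1$. Every pair of examples can be fitted exactly.
\end{theorem}

\subsection{Removing the relaxation}

Lemma~\ref{lem:trap} needs a small relaxation parameter. If we allow nonsmooth losses, then the full Polyak step can itself carry out a stochastic Euler scheme for any vector field.

\begin{theorem}\label{theo:full}
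Let $V$ be a smooth vector field on $\R^k$ and let $n=k+1$. There are smooth vector fields $V_1,\dots,V_n$ with average $V$ such that the following holds. For every $\lambda>0$ and $0<h<1/(2n)$ there are convex losses on $\R^k\times\R$ with $\min\ell_i=0$ for which two full steps of \SPS{}, on example $i$ and then on any example, map
\[
(x,0)\;\mapsto\;\big(x+hV_i(x),\,0\big)\qquad\text{for all }\norm x\le1 .
\]
The same is true of \SPSmax{}, and of \texttt{SPSL1} started at $s=0$.
\end{theorem}
\begin{proof}
Take a simplex with vertices $v_1,\dots,v_n$ whose interior contains $x$ and $x+V(x)$ for all $\norm x\le2$. Let $p_i(x)/n$ be the barycentric coordinates of $x+V(x)$. The fields $V_i(x)=p_i(x)(v_i-x)$ have average $V$. Let $a_i(x)=\frac12\norm{x-v_i}^2$. Let $b_i$ be smooth, compactly supported, and equal to $\sqrt{a_i\,(1/(hp_i)-2)}$ on the unit ball. Define
\[
\ell_i(x,z)=\max\big\{a_i(x)-\varepsilon\sin(z/\varepsilon)\,b_i(x)+Az^2,\;\;A'|z|\big\}.
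\]
For small $\varepsilon$, the Hessian in $x$ of the first branch is at least $\frac12I$. The mixed derivatives are bounded, so this branch is convex for large $A$. Also $\ell_i\ge0$ and $\ell_i(v_i,0)=0$.

At $(x,0)$ the first branch is active, and the step size is $a_i/(2a_i+b_i^2)=hp_i$. The step leads to $(x+hV_i(x),\,hp_ib_i)$. These points lie in a compact subset of $\{z>0\}$. For large $A'$ the second branch of every loss is strictly larger there, so the next step resets $z$ to zero and leaves $x$ unchanged.

Multiplying the losses by a large constant does not change these steps, and makes all of their step sizes smaller than $\lambda$. Together with~\eqref{eq:same}, this gives the last claim.
\end{proof}

\section{Conclusion}

Linearizing a Passive-Aggressive step keeps its guarantees when the losses are convex and share a zero. If either assumption is dropped, the resulting method can cycle or be chaotic. Neither a slack variable as in~\cite{Slack} nor another formula in the sampled gradient norm prevents this.

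Our results concern the worst case, and our attractors are local. They do not say how often such traps occur on a given architecture. We also leave open the case $\kappa=3+2\sqrt2$, and whether Theorem~\ref{theo:nonlinear}(a) extends to \texttt{SPSL1} and \texttt{SPSL2}.

\appendix

\section{Auxiliary Lemmas}

We use two published theorems. By Nash~\cite{Nash}, every compact smooth Riemannian manifold has a smooth isometric embedding in some $\R^D$. By Robbins and Siegmund~\cite{RS}, if non-negative adapted sequences satisfy $\mathbb E_t[Y_{t+1}]\le(1+a_t)Y_t-Z_t+a_t$ with $\sum_ta_t<\infty$, then almost surely $Y_t$ converges and $\sum_tZ_t<\infty$.

\begin{lemma}[Kantorovich]\label{lem:angle}
If $mI\preceq A\preceq\kappa mI$ with $m>0$, then $\ip{a,Aa}\ge\frac{2\sqrt\kappa}{1+\kappa}\norm a\norm{Aa}$ for all $a$.
\end{lemma}
\begin{proof}
From $(\kappa mI-A)(A-mI)\succeq0$ we get $(1+\kappa)m\ip{a,Aa}\ge\norm{Aa}^2+\kappa m^2\norm a^2\ge2\sqrt\kappa\,m\norm a\norm{Aa}$.
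\end{proof}

\begin{lemma}[Slow cutoff]\label{lem:cutoff}
For all $\delta,\varepsilon>0$ there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|u\chi'(u)|+|u^2\chi''(u)|\le\varepsilon$.
\end{lemma}
\begin{proof}
Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Take $\chi(u)=\chi_0(N^{-1}\log(u/\delta))$ with $N$ large.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $\ell_0>0$ and $0\le\mu<L$. Suppose that $\beta=\norm g^2/(2\ell_0)$ and the eigenvalues of the symmetric matrix $H$ lie in $(\mu,L)$. Then there is a smooth $\ell$ with $\min\ell=0$ that equals $\ell_0+\ip{g,w}+\frac12w^\top Hw$ near $0$, and whose Hessian eigenvalues stay in a compact subset of $(\mu,L)$.
\end{lemma}
\begin{proof}
Take $\chi$ from Lemma~\ref{lem:cutoff} with $\delta<\norm g/\beta$, and let
\[
\ell(w)=\tfrac\beta2\norm{w+g/\beta}^2+\tfrac12\chi(\norm w)\,w^\top(H-\beta I)w .
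\]
Its Hessian is $(1-\chi)\beta I+\chi H+O(\varepsilon)$. Its value and gradient vanish at $-g/\beta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trap}}

Write $u^t=(w^t,s^t)$. Restrict $\Psi$ to a small compact neighborhood of $\cM$ in $U$, and rescale it so that $\Psi>2$ on the boundary. Let $U'=\{\Psi<1/2\}$. If the relaxation parameters are small, then $n$ steps from $\{\Psi\le1\}$ stay in this neighborhood, where the $F_i$ are bounded and Lipschitz.

(a) An epoch maps $u$ to $u+n\gamma F(u)+O(\gamma^2)$. The new value of $\Psi$ is at most $(1-cn\gamma)\Psi(u)+O(\gamma^2)$, so epochs map $U'$ into itself when $\gamma$ is small.

(b) By taking $C$ large we may assume that $S=\sum_t\gamma_t^2$ is small. Let $T$ be the first time at which $\Psi(u^t)>1$. For $t<T$, Taylor's formula gives
\[
\Psi(u^{t+1})\le(1-c\gamma_t)\Psi(u^t)+\gamma_t\xi_t+O(\gamma_t^2),\qquad\xi_t=\ip{\nabla\Psi(u^t),F_{i_t}(u^t)-F(u^t)}.
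\]
The $\xi_t$ are bounded martingale differences. If $T<\infty$, then $\sum_{t<T}\gamma_t\xi_t\ge1/4$, which has probability $O(S)$ by Doob's inequality. Now apply the Robbins--Siegmund theorem to the process stopped at $T$. On $\{T=\infty\}$ it shows that $\Psi(u^t)$ converges and $\sum_t\gamma_t\Psi(u^t)<\infty$, so $\Psi(u^t)\to0$.

The martingale $\sum_{t<T}\gamma_t(F_{i_t}-F)(u^t)$ is bounded in $L^2$, so it converges almost surely. If $u^t$ converged to a point $u\in\cM$, then $\sum_t\gamma_tF(u^t)$ would converge too. This is impossible when $F(u)\ne0$. \qed

\medskip
The same proof, with $\xi_t=0$, applies to the deterministic iteration $u^{t+1}=u^t+\gamma_tF(u^t)$ of~\cite{Butnariu}.

\section{Attractors of Nonlinear Models}\label{app:nonlinear}

\subsection{From one kernel to a model}

Let $n\ge3$, $\rho>0$ and $s_0\in\R$. Let $\mathcal I$ be an open interval such that the points $(\rho^2/2,\rho^2a,s_0)$ with $a\in\mathcal I$ are regular, with the same $\alpha$ and $\psi$. The function $\omega(a)=\eta(\rho^2/2,\rho^2a,s_0)$ has a smooth inverse on $\omega(\mathcal I)$. For a positive definite $n\times n$ matrix $K$ with diagonal entries in $\mathcal I$, define
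\[
h(K)=\big(\omega(K_{11}),\dots,\omega(K_{nn})\big),\qquad v(K)=\frac{Kh(K)}{\sqrt{\ip{h(K),Kh(K)}}} .
\]
Suppose that one such matrix $K^*$ satisfies
\begin{equation}\label{eq:obtuse}
\ip{\ones,K^*h(K^*)}<0\qquad\text{and}\qquad\tfrac\alpha n\ip{\ones,h(K^*)}=\psi(s_0).
\end{equation}
Let $D^*$ be the diagonal part of $K^*$, and let $P$ be the cyclic shift of coordinates. Let $\Gamma$ be the following path with three legs. It goes linearly from $K^*$ to $D^*$. It then goes through diagonal matrices to $PD^*P^\top$, with $h(K)$ moving linearly. Finally it goes linearly to $PK^*P^\top$. Along $\Gamma$ the sum $\ip{\ones,h(K)}$ is constant, and the eigenvalues stay between the extreme eigenvalues of $K^*$.

\begin{lemma}\label{lem:model}
Assume~\eqref{eq:obtuse}. Let $0<m<M$ satisfy $mI\prec K^*\prec MI$ and $\max_\Gamma\norm v^2<M-m$. Then every flow with a clock is an attractor for some model with $mI\preceq K(w)\preceq MI$ for all $w$. This model has the other properties listed in Theorem~\ref{theo:nonlinear}(b).
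\end{lemma}
\begin{proof}
\textbf{Step 1: a loop of kernels.} Parametrize $\Gamma$ smoothly, resting for a while at its ends and corners. The quantity $\ip{\ones,v}$ is negative at $K^*$ and positive at $D^*$. By resting longer at one of these two matrices we can make $\int\ip{\ones,v}=0$. Concatenate the $n$ shifted copies $P^j\Gamma P^{-j}$ and rescale the parameter to obtain a smooth loop $K(\tau)$ of period one. Write $h(\tau)$ and $v(\tau)$ for the associated vectors. Since $\sum_jP^j=\ones\ones^\top$, we have $\int_0^1v(\tau)\,d\tau=0$.

\textbf{Step 2: a loop of residuals.} For a large integer $N$ and $\theta\in\R/\Z$, let
\[
R(\theta)=\rho\ones-\frac1N\int_0^{N\theta}v(\tau)\,d\tau .
\]
From now on $h$ and $v$ are evaluated at $N\theta$, so that $R'=-v$ and $R=\rho\ones+O(1/N)$. Let $p_i=h_iR_i>0$. We claim that there is a smooth symmetric $\tilde K(\theta)=K(N\theta)+O(1/N)$ with
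\begin{equation}\label{eq:exactkernel}
\eta\big(R_i^2/2,R_i^2\tilde K_{ii},s_0\big)=h_i\quad\text{for all }i,\qquad\tilde Kp=\ip{v,p}v .
\end{equation}
Both equations hold for $K(N\theta)$ when $R$ is replaced by $\rho\ones$. The first determines the diagonal of $\tilde K$, by the implicit function theorem. For the second we correct the off-diagonal entries. The map $E\mapsto Ep$ from symmetric matrices with zero diagonal is onto $\R^n$. Indeed, a vector $c$ orthogonal to its range has $c_i/p_i=-c_j/p_j$ for all $i\ne j$, which forces $c=0$ because $n\ge3$. The least norm correction is therefore smooth in $\theta$ and of size $O(1/N)$. This proves the claim.

For large $N$ we have $\tilde K\succ0$ and $\ip{v,p}>0$. By~\eqref{eq:exactkernel}, $\xi=\tilde K^{-1/2}v$ is a unit vector parallel to $\tilde K^{1/2}p$. So $B=\tilde K^{1/2}(I-\xi\xi^\top)$ satisfies
\begin{equation}\label{eq:B}
vv^\top+BB^\top=\tilde K,\qquad B^\top p=0,\qquad\operatorname{rank}B=n-1\ge2 .
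\end{equation}

\textbf{Step 3: the model near $\cM$.} Let $\theta$ be the clock of the flow. Give $\cM$ a metric in which $X$ has unit length and is orthogonal to $\ker d\theta$, so that $X=\nabla\theta$. Embed $\cM$ isometrically in $\R^D$. The parameters are $w=(x,z,y)\in\R^D\times\R^n\times\R^n$, and $\cM$ lies in $\{z=y=0\}$.

For $w$ near $\cM$, let $\hat w$ be the nearest point of $\cM$, let $\nu=w-\hat w$, and let $\theta=\theta(\hat w)$. Then $\theta$ depends only on $x$, and $\nabla\theta=X$ on $\cM$. Let $b_i$ be the $i$th row of $B(\theta)$, placed in the $z$ coordinates, and let
\[
Q_i(w)=\norm{b_i}^2\norm\nu^2-\ip{b_i,\nu}^2\ge0 .
\]
Since $B$ has rank at least two, $\sum_iQ_i\ge c\norm\nu^2$ for some $c>0$. For a large constant $A$, we define near $\cM$
\begin{equation}\label{eq:local}
r(w)=R(\theta)+B(\theta)z+AQ(w).
\end{equation}
On $\cM$ we have $r=R$ and $\nabla r_i=-v_iX+b_i$. By~\eqref{eq:B} the tangent kernel there is $\tilde K$, so by~\eqref{eq:exactkernel} the step sizes at $s=s_0$ are the $h_i$. Using~\eqref{eq:B} and~\eqref{eq:obtuse}, the mean dynamics on $\cM\times\{s_0\}$ is
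\[
\dot w=-\frac1n\sum_ip_i\nabla r_i=\frac{\ip{v,p}}nX,\qquad\dot s=\frac\alpha n\ip{\ones,h}-\psi(s_0)=0 .
\]
Regularity is an open condition, so each $F_i$ is smooth nearby.

\textbf{Step 4: attraction.} We have $\nabla Q_i=2\big(\norm{b_i}^2\nu-\ip{b_i,\nu}b_i\big)+O(\norm\nu^2)$. The leading term is orthogonal to both $X$ and $b_i$, and hence to $\nabla r_i(\hat w)$. The term $AQ$ therefore changes the losses and the squared gradient norms, and with them $\eta$ and $\zeta$, only by $O_A(\norm\nu^2)$. Also $\ip{\nu,\nabla Q_i}=2Q_i+O(\norm\nu^3)$, and $\nu$ is orthogonal to $X$. With $\bar s=s-s_0$ and $\partial_s\zeta<0$, it follows that close enough to $\cM\times\{s_0\}$,
\begin{align*}
\ip{\nu,\dot w}&\le(C-c_1A)\norm\nu^2+C\norm\nu|\bar s|+O_A(\norm\nu^3),\\
\bar s\,\dot s&\le-c_1\bar s^2+C\norm\nu|\bar s|+O_A(\norm\nu^2|\bar s|),
\end{align*}
where $c_1,C>0$ do not depend on $A$. Since $\nabla\norm\nu^2=2\nu$, the function $\Psi=\norm\nu^2+\bar s^2$ satisfies Definition~\ref{def:attractor} once $A$ is large.

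\textbf{Step 5: extension.} Choose $\sigma>0$ with $m<\sigma^2<M-\max_\Gamma\norm v^2$. Choose $\delta_2<\rho/(2\sigma)$ so small that, within distance $\delta_2$ of $\cM$, the point $\hat w$ is a smooth function of $w$ and $\sigma^2+\norm{\nabla\theta}^2\max_\Gamma\norm v^2<M$. These choices do not depend on $N$. Let $\chi_2$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on $[0,\delta_2/2]$ and vanishes near $\delta_2$. Let $\phi=\frac\pi2(1-\chi)$, where $\chi$ comes from Lemma~\ref{lem:cutoff} with parameters $\delta_1<\delta_2/2$ and $\varepsilon$. With $\chi_2$ and $\phi$ evaluated at $\norm\nu$, define
\[
r(w)=\rho\ones+\chi_2\,\big(R(\theta)-\rho\ones\big)+\cos\phi\,\big(B(\theta)z+AQ(w)\big)+\sigma\sin\phi\;y\qquad\text{for }\norm\nu<\delta_2,
\]
and $r(w)=\rho\ones+\sigma y$ elsewhere. This model is smooth and agrees with~\eqref{eq:local} near $\cM$.

For $\delta_1\le\norm\nu\le\delta_2$ we have $\phi=\pi/2$, so
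\[
K(w)=\chi_2^2\norm{\nabla\theta}^2vv^\top+\sigma^2I+O(1/N),
\]
uniformly in $\delta_1$. Fix $N$ so large that this matrix and $\tilde K$ have eigenvalues in $(m,M)$. Then fix $A$ as in Step~4. For $\norm\nu\le\delta_1$, the three blocks of $Dr$ are $-vX^\top$, $\cos\phi\,B$ and $\sigma\sin\phi\,I$, up to an error $O(\delta_1+\varepsilon)$. By~\eqref{eq:B},
\[
K(w)=\cos^2\phi\;\tilde K+\sin^2\phi\;(vv^\top+\sigma^2I)+O(\delta_1+\varepsilon).
\]
Its eigenvalues lie in $(m,M)$ for small $\delta_1$ and $\varepsilon$. Outside the tube $\norm\nu<\delta_2$ the kernel is $\sigma^2I$.

\textbf{Step 6: the other methods.} For large $N$ and small $\delta_1$, all residuals are positive in the tube. So $\{\ell_i=0\}$ is the hyperplane $y_i=-\rho/\sigma$. These hyperplanes are mutually orthogonal, and one pass of exact projections reaches their intersection.

The model is affine outside a compact set, so the losses are $L$--smooth for some $L$. Being non-negative, they satisfy $\norm{\nabla\ell_i}^2\le2L\ell_i$. The average loss $\bar\ell$ satisfies $\norm{\nabla\bar\ell}^2=r^\top Kr/n^2\ge2m\bar\ell/n$. A step of \SGD{} of size $\gamma$ thus gives $\mathbb E_t[\bar\ell(w^{t+1})]\le(1-2m\gamma/n+L^2\gamma^2)\,\bar\ell(w^t)$.
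\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}(a)}\label{app:maina}

Let $(\ell_0,q_0,s_0)$ be a regular point with $\zeta=0$ and step size $\eta_0$. Take $\rho=\sqrt{2\ell_0}$ and a small interval $\mathcal I$ around $q_0/\rho^2$. Choose $a_+,a_-\in\mathcal I$ with $\omega(a_\pm)=\eta_0\pm\varepsilon$, and choose $\beta$ with $1<\beta<\omega(a_+)/\omega(a_-)$. For small $u>0$, consider the vectors in $\R^4$
\[
g_{1,2}=ue_1\pm\sqrt{a_+-u^2}\;e_2,\qquad g_{3,4}=-\beta ue_1\pm\sqrt{a_--\beta^2u^2}\;e_3 .
\]
The numbers $h_i=\omega(\norm{g_i}^2)$ have average $\eta_0$, and
\[
\Big\langle\sum_ig_i,\sum_ih_ig_i\Big\rangle=4u^2(1-\beta)\big(\omega(a_+)-\beta\omega(a_-)\big)<0 .
\]
Perturb the vectors slightly, keeping their norms, so that they are linearly independent. Their Gram matrix $K^*$ satisfies~\eqref{eq:obtuse}. Apply Lemma~\ref{lem:model} with $m$ small and $M$ large. \qed

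\subsection{Proof of Theorem~\ref{theo:nonlinear}(b)}

Choose a rational $\beta$ with $3+2\sqrt2<\beta<\kappa$. Choose $m<1$ and $M>\beta$ with $M/m\le\kappa$, and let $\mathcal I=(m,M)$. We begin with \SPS{}, for which $s_0=0$ and $\omega(a)=1/(2a)$.

Split the $n$ examples into two groups of sizes $n/(1+\beta)$ and $n\beta/(1+\beta)$, for $n$ such that these are integers. Let $\mathcal E$ be the plane of vectors that are constant on each group, with the normalized indicators as basis. In this basis, $\ones$ is a positive multiple of $e=(1,\sqrt\beta)$. Let $f=(\sqrt\beta,1)$, let $\Lambda=\mathrm{diag}(1,\beta)$, and let $S$ be the reflection of $\mathcal E$ that fixes $f$. Define $K^*$ to act as $S\Lambda S$ on $\mathcal E$, as $1$ on zero-sum vectors supported on the first group, and as $\beta$ on those supported on the second. Its eigenvalues are $1$ and $\beta$.

The diagonal of $K^*$ is constant on each group, and its two values tend to $1$ and $\beta$ as $n\to\infty$. So $h(K^*)$ lies in $\mathcal E$, and its direction tends to that of $f$. The angle $\varphi$ between $e$ and $f$ has cosine $2\sqrt\beta/(1+\beta)<1/\sqrt2$. Since $\Lambda f=\sqrt\beta\,e$, the vector $S\Lambda Sf=\sqrt\beta\,Se$ makes the angle $2\varphi\in(\pi/2,\pi)$ with $e$. Thus~\eqref{eq:obtuse} holds for large $n$.

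It remains to bound $\norm v^2=\norm{Kh}^2/\ip{h,Kh}$ on $\Gamma$. At both $K^*$ and $D^*$ it tends to
\[
\frac{\norm{\Lambda f}^2}{\ip{f,\Lambda f}}=\frac{1+\beta}2<\beta-1<M-m .
\]
On the first leg $h$ is fixed and $\norm v^2$ is convex in $K$, so it is largest at an end. The third leg is a shifted copy of the first. On the second leg $Kh=\ones/2$, so $\norm v^2=n/(2\ip{\ones,h})$ is constant. Lemma~\ref{lem:model} therefore applies for a large $n$, which we now fix.

For \SPSmax{} and \texttt{SPSL1}, multiply $K^*$, $m$ and $M$ by a constant so large that $1/(2m)<\lambda$. This preserves the hypotheses of the lemma. By~\eqref{eq:same}, both rules then coincide with \SPS{} near the points used.

For \SPSdam{} take $s_0=0$. For \texttt{SPSL2}, the second condition in~\eqref{eq:obtuse} reads $\lambda s_0=\ip{\ones,h(K^*)}/n$. For $s_0\ge0$ the right side is continuous in $s_0$ and lies in $[0,1/2]$, so there is a solution $s_0\in[0,1/(2\lambda)]$. For both rules, the points used are regular for large $\rho$, and $\omega(a)\to1/(2a)$ uniformly on $\mathcal I$ as $\rho\to\infty$. The path $\Gamma$ then converges to the path for \SPS{}, and the strict inequalities above persist. \qed

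\section{Attractors of Convex Losses}

\subsection{Proof of Theorems~\ref{theo:exact} and~\ref{theo:main}(b)}\label{app:exact}

Let $(\ell_0,q_0,s_0)$ be a regular point with $\zeta=0$. Let $\eta_0$, $\eta_\ell$ and $\eta_q$ be the value and partial derivatives of $\eta$ there.

\textbf{Step 1: quadratics with $k$ neutral directions.} Let $g_x,g_z>0$ with $g_x^2+g_z^2=q_0$. For $j=1,\dots,k$ and $\sigma,\tau\in\{\pm1\}$, define
\[
Q_{j\sigma\tau}(x,z)=\ell_0+\sigma g_xx_j+\tau g_zz+\tfrac12\Big(H_xx_j^2+2\sigma\tau H_{xz}x_jz+H_zz^2+H_\perp\sum_{i\ne j}x_i^2\Big).
\]
We choose the coefficients so that the Hessian is positive definite and
\begin{align}
(k-1)\eta_0H_\perp+\eta_0H_x+\eta_\ell g_x^2+2\eta_qg_x(H_xg_x+H_{xz}g_z)&=0,\label{eq:neutral}\\
J_z:=\eta_0H_z+\eta_\ell g_z^2+2\eta_qg_z(H_{xz}g_x+H_zg_z)&>0.\label{eq:stable}
\end{align}
To do so, take $g_z$ so small that $\eta_0+2\eta_qg_z^2>0$, and set $H_x=H_\perp=1$. Solve~\eqref{eq:neutral} for $H_{xz}$, which is possible because $\eta_q\ne0$. Then take $H_z$ large.

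This family of $4k$ quadratics is invariant under a sign change of any coordinate of $w$. Hence its expected update vanishes at $(0,s_0)$, and has a diagonal Jacobian there. For a loss with gradient $g$ and Hessian $H$, the Jacobian of $\eta\nabla\ell$ in $w$ is $\eta_0H+g(\eta_\ell g+2\eta_qHg)^\top$. Averaging the diagonal entries and using~\eqref{eq:neutral} gives
\begin{equation}\label{eq:jac}
DF(0,s_0)=\mathrm{diag}(0,\dots,0,\,-J_z,\,\partial_s\zeta).
\end{equation}

\textbf{Step 2: steering the step sizes.} Add $\tau zb_{j\sigma}$ to $Q_{j\sigma\tau}$. On $\{z=0\}$ this changes only the derivative in $z$, even if $b_{j\sigma}$ depends on $x$. That derivative becomes $\tau(g_z+\sigma H_{xz}x_j+b_{j\sigma})$. So the step size at $(x,0,s_0)$ is a smooth function $\eta_{j\sigma}(x,b_{j\sigma})$ that does not depend on $\tau$, and the updates in $z$ cancel. Define
\[
G(x,b)=-\frac1{2k}\sum_{j,\sigma}\eta_{j\sigma}\,\nabla_xQ_{j\sigma+}(x,0),\qquad E(x,b)=\frac1{2k}\sum_{j,\sigma}\eta_{j\sigma}-\eta_0 .
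\]
Then $F(x,0,s_0)=(G,0,\alpha E)$. At $(x,b)=(0,0)$ the map $(G,E)$ vanishes. So does its derivative in $x$, by~\eqref{eq:jac} and symmetry. Its derivative in $b_{j\sigma}$ is $\frac{\eta_qg_z}k(-\sigma g_xe_j,\,1)$, and these vectors span $\R^{k+1}$.

Restrict $b$ to a subspace on which this derivative is invertible. The implicit function theorem gives a smooth map $\beta(x,u)$, defined near $(0,0)$, with
\[
G(x,\beta(x,u))=u,\qquad E(x,\beta(x,u))=0,\qquad\beta(0,0)=0,\qquad\partial_x\beta(0,0)=0 .
\]
For small $\delta$, let $b(x)=\beta(x,\delta^2V(x/\delta))$ on $\norm x\le3\delta$. By the last two identities, $b=O(\delta^2)$, $Db=O(\delta)$ and $D^2b=O(1)$ there.

\textbf{Step 3: the losses.} By Lemma~\ref{lem:glue}, each $Q_{j\sigma\tau}$ agrees near $0$ with a smooth, strongly convex $\tilde Q_{j\sigma\tau}$ that has a Lipschitz gradient and minimum zero. Fix a smooth $\chi_1$ that equals $1$ on $\norm w\le2$ and is supported in $\norm w<3$. Let
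\[
\ell_{j\sigma\tau}(w)=\tilde Q_{j\sigma\tau}(w)+\tau z\,b_{j\sigma}(x)\,\chi_1(w/\delta).
\]
The added term is $O(\delta)$ in the $C^2$ norm, and for small $\delta$ it vanishes near the minimizer of $\tilde Q_{j\sigma\tau}$. So the minimum is still zero, and the Hessian eigenvalues stay in the open interval used in Lemma~\ref{lem:glue}.

By Step 2, $F(x,0,s_0)=(\delta^2V(x/\delta),0,0)$ for $\norm x<2\delta$. For $\norm w\le2\delta$ and $|s-s_0|\le\delta$, the Jacobian of $F$ is within $O(\delta)$ of~\eqref{eq:jac}. Since $\dot y$ vanishes where $y=(z,s-s_0)$ does, we get $\ip{y,\dot y}\le-c'\norm y^2$ for small $\delta$. This proves Theorem~\ref{theo:exact}.

\textbf{Step 4: flows on manifolds.} Embed $\cM$ in the open unit ball of some $\R^k$. Take a smooth $V$ that equals $X(\hat x)-(x-\hat x)$ near $\cM$, where $\hat x$ is the nearest point of $\cM$, and reproduce it as above. Let $\nu$ be the displacement of $x$ from its nearest point on $\delta\cM$. Near $\delta\cM\times\{(0,s_0)\}$ we have $\ip{\nu,\dot x}\le-\delta\norm\nu^2+C\norm\nu\norm y$. So $\Psi=\norm\nu^2+C'\norm y^2$ satisfies Definition~\ref{def:attractor} for large $C'$. This proves Theorem~\ref{theo:main}(b). \qed

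\subsection{Proof of Theorem~\ref{theo:threshold}}

(a) Choose $0<c<\bar\lambda$ and $H_\perp\in(\mu,L)$ with $1/c+(k-1)H_\perp<L$. We follow Appendix~\ref{app:exact} at the point $(\ell_0,q_0)=(c,1)$, where $\eta_0=c$, $\eta_\ell=1$ and $\eta_q=-c$. Take $(g_x,g_z)=(\cos\vartheta,\sin\vartheta)$, $H_{xz}=0$ and $H_z=H_\perp$. Conditions~\eqref{eq:neutral} and~\eqref{eq:stable} become
\[
H_x=\frac{\cos^2\vartheta+(k-1)cH_\perp}{c\cos2\vartheta},\qquad\sin^2\vartheta+cH_\perp\cos2\vartheta>0 .
\]
For small $\vartheta>0$ the second holds, and $H_x$ is close to $1/c+(k-1)H_\perp\in(\mu,L)$. Also $q_0/(2\ell_0)=1/(2c)\in(\mu,L)$. So Lemma~\ref{lem:glue} applies with the given $\mu$ and $L$, and the resulting losses lie in $\mathcal F_{\mu,L}$.

(b) Fix one loss $\ell$, and let $G=\min\{\lambda,c\}\nabla\ell$ with $c=\ell/\norm{\nabla\ell}^2$. Write $H=\nabla^2\ell$, $u=\nabla\ell/\norm{\nabla\ell}$ and $P=I-uu^\top$. Almost everywhere on $\{c\ge\lambda\}$ we have $DG=\lambda H\succeq0$, and almost everywhere on $\{\nabla\ell=0\}$ we have $DG=0$. On $\{c<\lambda\}$,
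\begin{equation}\label{eq:DG}
DG=uu^\top+c\,(I-2uu^\top)H .
\end{equation}
The map $G$ is continuous, and it is locally Lipschitz with bounded derivative where it is nonzero. Hence it is Lipschitz.

The symmetric part of~\eqref{eq:DG} is
\[
(1-c\,u^\top Hu)\,uu^\top+c\,PHP\;\succeq\;(1-cL)\,uu^\top+c\mu P .
\]
Let $a=\norm{\Pi u}^2\in[0,1]$. Since $c\le\bar\lambda$,
\[
\operatorname{tr}(\Pi\,DG)\ge a\big(1-c\,(L-(k-1)\mu)\big)+(1-a)kc\mu\ge0 .
\]
Averaging over the losses gives $\operatorname{tr}(\Pi\,DF)\le0$ almost everywhere. If $V(x)=x$ were reproduced, then for the projector $\Pi$ onto the $x$ coordinates this trace would be positive near the center of the disc, a contradiction.

(c) By~\eqref{eq:DG}, on $\{c<\lambda\}$ we have
\[
I-DG=(I-2uu^\top)(P-cH).
\]
The first factor is a reflection. The second is symmetric, with eigenvalues in $[-cL,1]\subset[-1,1]$. If $\{c\ge\lambda\}$ is not empty, then $\lambda=\bar\lambda$ and $\norm{I-\lambda H}\le1$. So $w\mapsto w+F_i(w)$ is nonexpansive, and so is $w\mapsto w+F(w)$.

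By convexity, $-\ip{F_i(w),w}\ge\min\{\lambda,1/(2L)\}\,\ell_i(w)-\lambda\ell_i(0)$. By coercivity $F$ points inward on a large sphere, so it has a zero by Brouwer's theorem. For any zero $w^*$, nonexpansiveness gives $2\ip{F(w),w-w^*}\le-\norm{F(w)}^2$. Hence
\[
\mathbb E_t\norm{w^{t+1}-w^*}^2\le(1+C\gamma_t^2)\norm{w^t-w^*}^2-\gamma_t\norm{F(w^t)}^2+C\gamma_t^2 .
\]
By the Robbins--Siegmund theorem, almost surely $\liminf\norm{F(w^t)}=0$ and $\norm{w^t-w^*}$ converges for all $w^*$ in a countable dense set of zeros. It then converges for every zero. A subsequence of $w^t$ converges to some zero, and therefore the whole sequence does. \qed

\subsection{Proof of Theorem~\ref{theo:regression}}

Let $E(p)=p/\norm p^2$. All approximations below are uniform on the unit ball, with errors as small as we wish.

\textbf{Step 1: ridge functions.} Polynomials are spanned by powers of linear forms. By the Weierstrass theorem, $-V(w)$ is therefore approximated by a finite sum $\sum_j\ip{v_j,w}^{m_j}a_j$ with unit vectors $v_j$ and vectors $a_j\in\R^d$. After a small perturbation, no two $v_j$ are parallel.

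\textbf{Step 2: point charges.} Identify a plane containing $v_j$ and $a_j$ with $\mathbb C$, so that $v_j=1$. For real $u$ we then have $E(uv_j-\bar\xi)=1/(u-\xi)$. For $|u|\le1$ and $|\xi|=2$, expand $1/(u-\xi)=-\sum_{l\ge0}u^l\xi^{-l-1}$. Averaging over the circle $|\xi|=2$ against the non-negative weight $1+\operatorname{Re}\big(a(\xi/2)^{l+1}\big)$, where $|a|\le1$, gives $-a\,u^l/2^{l+2}$. Passing to Riemann sums, we obtain a finite set $B_j\subset\R^d$ and weights $c_b>0$ such that $\sum_{b\in B_j}c_bE(uv_j-b)$ approximates $u^{m_j}a_j$ on $[-1,1]$.

Translate $B_j$ by $Tv_j$, let $B$ be the union of the translated sets, and let $p_j(w)=(\ip{v_j,w}+T)v_j$. The terms $E(p_j-b)$ in which $b$ comes from another index are $O(1/T)$. So for large $T$,
\begin{equation}\label{eq:charges}
\sum_j\sum_{b\in B}c_b\,E(p_j(w)-b)\quad\text{approximates}\quad-V(w).
\end{equation}
Since $d\ge2$, we may perturb the points so that all the vectors $b$ and $v_j$ are nonzero and pairwise non-parallel. We may also assume that $c_b=N_b\norm b^2/N$ for positive integers $N_b$ and $N$.

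\textbf{Step 3: the data.} For each $j$, take $N'$ \emph{heavy} examples with features $Av_j$ and label $-AT$. For each $b$, take $N_b$ \emph{light} examples with features $b/\norm b$ and label $A^2\norm b$. Any two examples are identical or have linearly independent features, so every pair can be fitted exactly. By convexity, the Polyak step on a pair is no longer than the distance to an exact fit. It is thus $O(1)$ for two heavy examples and $O(A^2)$ for two light ones, as $A\to\infty$.

For a mixed pair, half the sum of the squared residuals is $\frac12A^4\norm b^2+O(A^2)$, and its gradient is $A^2(p_j-b)+O(1)$. The Polyak step is therefore
\[
-\tfrac12A^2\norm b^2\,E(p_j-b)+O(1).
\]
Sum the steps over all pairs and divide by $\frac12A^2NN'$. The result is minus the sum in~\eqref{eq:charges}, up to an error $O(1/N')+O(N'/A^2)$. Taking $N'$ large and then $A$ large proves the claim for \SPS{}.

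Finally, the step sizes $\ell/q$ of these finitely many consistent quadratics are bounded. Multiplying all features and labels by a large constant leaves the Polyak steps unchanged and makes every step size smaller than $\lambda$. Then \SPSmax{} coincides with \SPS{}. \qed

\end{document}
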